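# WHEN DOES A UNIVERSAL SEMICONSTANT REBALANCED PORTFOLIO BEAT THE BEST STOCK?

Claude

*Autonomous unpublished manuscript*

The universal portfolio of Kozat and Singer averages over all calendars on which a fixed target can be rebalanced, at a regret of about $(1+\epsilon)\ln n$ per rebalancing. We ask when this average outgrows the best stock of a Black–Scholes market, and by how much. For small $\epsilon$ we locate the threshold to within $o(\epsilon^2)$, for any number of stocks and any target, with and without commissions, and uniformly in the trading frequency. Near the threshold the excess growth rate is $\exp\{-(\tau+o(1))/\epsilon^2\}$, where $\tau$ solves an explicit eigenvalue problem. For fixed $\epsilon$ and many symmetric stocks, we also find the exact asymptotic lag behind daily rebalancing.

KEY WORDS: universal portfolio, rebalancing times, growth rate, transaction costs, copolymer.

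## 1. INTRODUCTION

Consider $m$ stocks with price relative vectors $\boldsymbol x[1],\boldsymbol x[2],\dots$ and a target portfolio $\boldsymbol b$ with positive entries. A semiconstant rebalanced portfolio cuts the days $1,\dots,n$ into segments and trades only between segments, when it returns to $\boldsymbol b$. Kozat and Singer (2011) spread the initial wealth over all such rebalancing paths. They proved that the mixture trails every path with $k$ rebalancings by $O((k+1)\ln n)$ in log wealth. Rebalancing at a positive frequency can outgrow every stock, but for such paths their bound is at least of order $n$. It therefore does not decide whether the mixture collects any of this gain.

We study this question in a Black–Scholes market observed at intervals $h\in(0,1]$, which we call days. Stock 1 has the largest growth rate. For a set $I$ of days, put $X_j(I)=\sum_{n\in I}\ln(x_j[n]/x_1[n])$ and $y_j(I)=e^{X_j(I)}$. The daily increments of $(X_2,\dots,X_m)$ are i.i.d. Gaussian. Their covariance is $h$ times a fixed positive definite matrix with diagonal $\sigma_j^2$, and their means are $-\kappa_j\sigma_j^2h/2$, where $\kappa_j>0$. Thus
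$$E e^{qX_j(I)}=\exp\{q(q-\kappa_j)\sigma_j^2h|I|/2\}.\tag{1.1}$$
Some constant rebalanced portfolio (CRP) outgrows stock 1 exactly when $\min_j\kappa_j<1$.

The weighting behind bound (2.3) of Kozat and Singer, due to Shamir and Merhav (1999), gives the segments independent lengths with law
$$K(n)=n^{-1-\epsilon}/\zeta(1+\epsilon).$$
Write $\bar K(n)=\sum_{r\ge n}K(r)$. The wealth of the mixture, in units of stock 1, is
$$W_n=\sum_{k\ge0}\ \sum_{I_1,\dots,I_{k+1}}\ \prod_{i=1}^kK(|I_i|)\,\phi(\boldsymbol y(I_i))\cdot\bar K(|I_{k+1}|)\,\boldsymbol b^T\boldsymbol y(I_{k+1}),\tag{1.2}$$
where the inner sum is over partitions of the $n$ days into consecutive segments. Without commissions, $\phi(\boldsymbol y)=\boldsymbol b^T\boldsymbol y$. With a commission $c$ on purchases, paid by each path separately, $\phi=\phi(\boldsymbol y)$ solves
$$\phi+c\sum_jb_j(\phi-y_j)^+=\boldsymbol b^T\boldsymbol y.\tag{1.3}$$
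Two-sided commissions correspond to $1+c=(1+c_{\rm buy})/(1-c_{\rm sell})$. Our object is the excess growth rate
$$\Delta=\lim_{n\to\infty}(nh)^{-1}\ln W_n .$$
Throughout, $\gamma=1/(1+\epsilon)$.

The closest earlier work lies outside finance. For $m=2$, $\boldsymbol b=(1/2,1/2)$ and $c=0$, (1.2) is the partition function of a random copolymer (Bolthausen and den Hollander 1997). Its threshold $\kappa_c$ lies in $[\gamma,1]$. The lower bound is due to Bodineau and Giacomin (2004), following Monthus (2000). Both inequalities are strict (Toninelli 2009; Bolthausen, den Hollander, and Opoku 2015). The limit of $\kappa_c$ as $h\to0$, called the critical slope, exists for $\epsilon<1$ (Caravenna and Giacomin 2010) and was computed for $\epsilon>1$ by Berger et al. (2014). Berger, Giacomin, and Lacoin (2019) estimated the growth rate for tails of exponent zero, where $\kappa_c=1$. We know of no published sharp asymptotics for $\kappa_c-\gamma$, or for $\Delta$ near $\kappa_c$, at small positive $\epsilon$, even for two stocks.

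We borrow the rare-stretch strategy from Bodineau and Giacomin, coarse-grained fractional moments from Toninelli, and a second moment over alternating long and short segments from Berger, Giacomin, and Lacoin. The chains of Section 3 encode the coalescence equation of Tang and Chaté (2001) and Derrida and Retaux (2014), whose first-moment criterion suggested our threshold; see also Chen et al. (2020). The same equation occurs in inverse spectral theory (Simon 1999), and Lemma 3.2 is a combinatorial form of the Gelfand–Levitan determinant formula (Dyson 1976). We prove what we need of these ideas.

## 2. GROWTH RATES OF THE UNIVERSAL PORTFOLIO

For a measure $f$ on $(0,\infty)$, let $T_{f,t}$ be the operator on $L^2(0,t/2)$ with kernel
$$(x,y)\mapsto f\big([\,|x-y|,\ x+y\,]\big),$$
and let $\lambda_f(t)$ be its norm.

**THEOREM 2.1.** *Let $c=0$. As $\epsilon\to0$, let the $\kappa_j=\kappa_j(\epsilon)$ stay bounded, with $(\kappa_j-\gamma)/\epsilon^2\to\delta_j\in(-\infty,\infty]$. Put*
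$$A_j=\frac{b_1b_j}{(1-b_1)^2},\qquad f(dw)=\sum_{j=2}^mA_je^{-\delta_jw}\,\frac{dw}{w},\qquad\Theta=2\sum_{j=2}^m\frac{A_j}{\delta_j^+}\in[0,\infty].$$

*(i) If $\Theta<1$, then for all small $\epsilon$ we have $\Delta=0$ for every $h\in(0,1]$.*

*(ii) If $\Theta>1$, the equation $\lambda_f(\tau)=1$ has a unique solution, and*
$$\epsilon^2\ln\Delta\to-\tau\qquad\text{uniformly in }h\in(0,1].$$

The mixture thus misses the gain from rebalancing in almost the whole range $\gamma<\min_j\kappa_j<1$, although a CRP collects it. Given the $\kappa_j$, neither $\Theta$ nor $\tau$ depends on volatilities or correlations. Commissions enter only through the coefficients $A_j$.

**THEOREM 2.2.** *For every fixed $c\ge0$, Theorem 2.1 holds with*
$$A_j=\frac{\beta_1\beta_j}{(1-\beta_1)^2},\qquad\beta_j=\frac{b_j}{1+c(1-b_j)}.$$

We next fix the weighting and let the market grow. The following result includes the weighting of Willems (1996), for which $\epsilon=1/2$.

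**THEOREM 2.3.** *Fix $\epsilon\in(0,1)$ and a positive law $K(n)\sim\mathrm{const}\cdot n^{-1-\epsilon}$. Let all $\ln x_j[n]$ be i.i.d. Gaussian with variance $\sigma^2$, and let $\boldsymbol b$ be uniform. Let $\mathcal L_m$ be the daily growth rate of the commission-free uniform CRP minus that of the mixture. As $m\to\infty$,*
$$\mathcal L_m\sim\frac{\nu\sigma^2}{2\ln m}\quad(c=0),\qquad\mathcal L_m\sim\frac{\epsilon\sigma^2\ln\ln m}{2\ln m}\quad(c>0),$$
*where $\nu$ solves $\int_0^1(e^{\nu u}-1)u^{-1-\epsilon}\,du=1/\epsilon$.*

## 3. PROOFS

### 3.1. Preliminaries

The difference of the two sides of (1.3) is convex and homogeneous in $(\phi,\boldsymbol y)$, increasing in $\phi$, and decreasing in $\boldsymbol y$. Hence $\phi$ is increasing, homogeneous and superadditive. Also $\phi(\boldsymbol e_j)=\beta_j$ and $\phi(\boldsymbol y+a\boldsymbol 1)=\phi(\boldsymbol y)+a$. If $y_j$ is the largest entry of $\boldsymbol y$ and $a$ is the second largest, then $\boldsymbol y\le y_j\boldsymbol e_j+a\boldsymbol 1$. Therefore
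$$\max\{\min_jy_j,\ \boldsymbol\beta^T\boldsymbol y\}\le\phi(\boldsymbol y)\le\min\Big\{\boldsymbol b^T\boldsymbol y,\ \boldsymbol\beta^T\boldsymbol y+\sum_{i<j}\sqrt{y_iy_j}\Big\}.\tag{3.1}$$

Let $Z_n$ be (1.2) with the last factor also equal to $K\phi$. Then $1\le W_n/Z_n=O(n)$, and $Z$ is supermultiplicative under concatenation. By Kingman's theorem, $\Delta$ exists almost surely and in mean, and is nonrandom. It is nonnegative, and it is nonincreasing in each $\kappa_j$.

Write $\bar f(x)=f([x,\infty))$. The kernel of $T_{f,t}$ is at most $\bar f(|x-y|)$, so
$$\lambda_f(t)\le2\int w\,f(dw),\qquad\|T_{f,t}\|_{HS}^2\le t\,\|\bar f\|_2^2.\tag{3.2}$$
In case (ii) the kernel is positive and locally square integrable. Hence $\lambda_f$ is continuous and strictly increasing, with $\lambda_f(0+)=0$. If $\Theta<\infty$, the kernel is $\bar f(|x-y|)-\bar f(x+y)$, and constant test functions give $\lambda_f(\infty)=\Theta$. Monotonicity in the $\delta_j$ extends this to $\Theta=\infty$. So $\tau$ is well defined.

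### 3.2. Chains

Consider a sequence $(g_0,w_1,g_1,\dots,w_k,g_k)$ of *weights* $w_i>0$ and *gaps* $g_i\ge0$. A weight will measure the log gain from holding an inferior stock for one segment, and a gap will be the logarithm of a waiting time.

Call an index interval $[i,j]$ *loose* if $w_i+\dots+w_j$ is less than the sum of $g_{i-1},\dots,g_j$ with the largest term omitted. A *chain* $(w_1,g_1,\dots,g_{k-1},w_k)$ has *value* $V=\sum w_i-\sum g_i$. It is *bound* if no proper subinterval of $[1,k]$ is loose when $g_0=g_k=\infty$. Any $g_0,g_k$ at least as large as the other gaps give the same definition.

**LEMMA 3.1.** *(a) Let $g_r$ be a largest gap of a chain. The chain is bound if and only if the chains on both sides of $g_r$ are bound and have values at least $g_r$. In particular, the value of a bound chain is at least each of its weights and gaps.*

*(b) A minimal loose interval is a bound chain whose value is less than both flanking gaps.*

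*Proof.* (a) The conditions for $[1,r]$ and $[r+1,k]$ say that the two values are at least $g_r$. The conditions for their proper subintervals say that the two sides are bound. The condition for a proper interval $[i,j]$ with $i\le r<j$ is the sum of those for $[i,r]$ and $[r+1,j]$. The last assertion follows by induction.

(b) Suppose the largest inner gap exceeds a flanking gap. Splitting there writes the condition for the interval as the sum of the conditions for its two parts, so one part is loose. This contradicts minimality. Hence the flanking gaps are the two largest, and the claim follows from the definitions. □

Let $\mu_k^f$ be the measure $\prod_{i\le k}f(dw_i)\prod_{i<k}dg_i$, restricted to bound chains. In the next two lemmas, $f$ is any measure that is finite on bounded sets.

**LEMMA 3.2.** *For $k\ge2$,*
$$\int(t-V)^+\,d\mu_k^f=\frac2k\operatorname{tr}T_{f,t}^k .$$

*Proof.* Fix $\boldsymbol w$ and read indices modulo $k$. Let $Q(t;\boldsymbol w)$ be the sum, over the $k$ cyclic shifts of $\boldsymbol w$, of $\int_{\rm bound}(t-V)^+d\boldsymbol g$. Let $U(t;\boldsymbol w)$ be the volume of the polytope
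$$x_i\le t/2,\qquad|x_i-x_{i+1}|\le w_i\le x_i+x_{i+1}\qquad(1\le i\le k).$$
These constraints force $x_i\ge0$. It suffices to prove $Q=2U$ and integrate against $f^{\otimes k}$.

For $k=1$, both $Q$ and $2U$ equal $(t-w_1)^+$. For $k\ge2$, let $\boldsymbol w^{(i)}$ be obtained by replacing $w_{i-1},w_i$ with their sum. We show that both $Q$ and $U$ satisfy
$$\Psi(t;\boldsymbol w)=\sum_{i=1}^k\int_0^{\min\boldsymbol w}\Psi\big(t-u;(\boldsymbol w-u\boldsymbol 1)^{(i)}\big)\,du.\tag{3.3}$$

For $Q$, let $u$ be the smallest gap. Subtract $u$ from $t$ and from all weights and gaps, and merge the two weights beside the resulting zero gap. This preserves $t-V$. By Lemma 3.1(a) and induction, the old chain is bound exactly when $u\le\min\boldsymbol w$ and the new chain is bound, up to a null set. Summing over the position of the smallest gap gives (3.3).

Since $U$ vanishes when $\min\boldsymbol w=0$, it remains to prove
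$$\Big(\partial_t+\sum_i\partial_{w_i}\Big)U=\sum_iU(t;\boldsymbol w^{(i)}).$$
If $k=2$, we may assume $w_1\ne w_2$ by continuity. The derivative is a sum over facets of projected volume times speed. The outward speeds are $1/2$ for $x_i=t/2$, $1$ for $|x_i-x_{i+1}|=w_i$, and $-1$ for $x_i+x_{i+1}=w_i$. A facet involving two variables has the same projected volume along either one, so we assign half of its contribution to each.

Fix all variables except $x_i$. Then $x_i$ ranges from
$$\max\{|x_{i-1}-w_{i-1}|,\,|x_{i+1}-w_i|\}\quad\text{to}\quad\min\{t/2,\ x_{i-1}+w_{i-1},\ x_{i+1}+w_i\}.$$
When this range is nonempty, its upper end contributes $1/2$. Its lower end contributes $1/2$ if $x_{i-1}+x_{i+1}>w_{i-1}+w_i$, and $-1/2$ otherwise. In the former case the absolute values can be dropped, and the range is nonempty exactly when $|x_{i-1}-x_{i+1}|\le w_{i-1}+w_i$. The total assigned to $x_i$ is thus $U(t;\boldsymbol w^{(i)})$. □

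**LEMMA 3.3.** *(a) If $2\int w\,f(dw)\le\lambda<1$, the total mass of the $\mu_k^f$ with $k\ge2$ is at most $\|\bar f\|_2^2/(1-\lambda)$.*

*(b) Suppose $0<t<t'$, $\lambda_f(t')\le\lambda<1$, and*
$$\int_{[x,\infty)}e^{-C_0w}f(dw)\le C_0\big(1+\ln^+(1/x)\big)\qquad(x>0).\tag{3.4}$$
*Then there are $s\ge C_0$ and $C$, depending only on $t,t',\lambda,C_0$, such that*
$$\sum_{k\ge2}\int_{\max g_i\le t}e^{-sV}d\mu_k^f\le C.$$

*Proof.* We use $\operatorname{tr}T^k\le\|T\|^{k-2}\|T\|_{HS}^2$. For (a), divide Lemma 3.2 by $t$, apply (3.2), and let $t\to\infty$.

For (b), call a bound chain light if $V\le t$, and heavy otherwise. Lemma 3.2 at $t'$ bounds the mass of the light chains with $k\ge2$. Let $\psi(x)$ be the mass of all light chains, including $k=1$, with $V\ge x$. By (3.4), $\|\psi\|_2\le C$.

Let $H_n$ be the integral of $e^{-s(V-t)}$ over heavy chains with at most $n$ weights and all gaps at most $t$. By (3.4), $H_1\le C$ for $s\ge C_0$. Split a longer chain at its largest gap, and distinguish whether zero, one or two sides are heavy. Lemma 3.1(a) gives
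$$H_n\le H_1+\|\psi\|_2^2+2H_{n-1}\int_0^\infty e^{-sx}\psi(x)\,dx+\frac{H_{n-1}^2}{s}\le C_1+\frac{C_1H_{n-1}}{\sqrt s}+\frac{H_{n-1}^2}{s}.$$
For large $s$, induction yields $H_n\le2C_1$. □

### 3.3. Proof of Theorems 2.1 and 2.2: upper bound

We treat all $c\ge0$ together. In case (ii), fix $t<\tau$ and put $N=\lfloor e^{t/\epsilon^2}/3\rfloor$. In case (i), let $N\ge1/\epsilon$ be arbitrary. In both cases it suffices to prove, for small $\epsilon$,
$$\Delta\le C(\ln N)/N.\tag{3.5}$$
By monotonicity of $\Delta$ and continuity of $\Theta$ and $\lambda_f(t)$, we may assume $\kappa_j=\gamma+\delta_j\epsilon^2$ with all $\delta_j$ finite.

Fix $\theta>1$ close to 1. Constants $C$ do not depend on $\epsilon,h,N$, and error terms are uniform in $h$. A *block* consists of $M=\lceil1/h\rceil$ days. Put $D_j=\sigma_j^2Mh/2\in[\sigma_j^2/2,\sigma_j^2]$.

**Step 1: the background.** Use $\phi\le\boldsymbol b^T\boldsymbol y$ on segments of at most $2M$ days and the last bound in (3.1) on longer ones, and expand the product. A term $\beta_jy_j$ with $j\ge2$ on a long segment is a *stretch*. All other terms form the *background*.

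The expected background weight of a segment of length $n$ is $K'(n)=r(n)K(n)$. Here $r(n)=1+O(\epsilon n/M)$ for $n\le2M$, and
$$\beta_1\le r(n)\le\beta_1+Ce^{-n/(CM)}\quad\text{for all }n.$$
This follows from (1.1) and $E\sqrt{y_iy_j}=\sqrt{Ey_i\,Ey_j}\,e^{-\operatorname{Var}(X_i-X_j)/8}$. Hence $p=1-\sum_nK'(n)$ equals $(1-\beta_1)\bar K(2M+1)+O(MK(M))$, so
$$\frac{MK(M)}p=(1+O(\epsilon))\,\frac{\epsilon}{1-\beta_1}.\tag{3.6}$$

The measure $G=\sum_{k\ge0}K'^{*k}$ has mass $1/p$. Differentiating its generating function gives $nG(n)=\sum_llK'(l)\,G^{*2}(n-l)$. Extend $K$ to real arguments and put
$$\rho(x)=\frac{p^2\,G([x,x+M))}{MK(x)}.$$
For $x\ge M$, sum the identity over $n\in[x,x+M)$. The terms with $l>x/2$ total at most $2^\epsilon xK(x)(\beta_1+Ce^{-x/(CM)})M/p^2$. In the other terms, one of the two factors of $G^{*2}$ has argument at least $x/4$, and $\sum_{l\le x/2}lK'(l)\le Cx^2K(x)$. Since $xK(x)/p\le C\epsilon$, we obtain
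$$\rho(x)\le2^\epsilon\big(\beta_1+Ce^{-x/(CM)}\big)+C\epsilon\sup_{[x/4,x]}\rho .$$
By (3.6), $\rho\le C/\epsilon$ on $[M/4,M]$. Taking suprema over bounded intervals gives $\rho\le C$ on $[M,\infty)$. Substituting back,
$$\rho(x)\le\beta_1+C\epsilon+Ce^{-x/(CM)}\qquad(x\ge4M).\tag{3.7}$$

**Step 2: one cell.** Consider a *cell* of $N$ blocks, conditionally on the past. Let $S$ be the maximum of $y_j(I)$ over all stocks and all intervals in the cell. Apply the maximal inequality to the supermartingale $e^{X_j/2}$ from each block boundary, and use Gaussian tails within a block. This gives $ES^{1/4}\le CN$.

The two segment pieces at the ends of the cell each multiply wealth by at most $S$. Thus $W$ grows over the cell by a factor of at most $S^2Y$, where $Y$ is the expansion of Step 1 with those two price factors removed. The time of the first rebalancing in $Y$ is averaged under a law determined by the past.

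For each stretch, record its stock $j$ and the union $J$ of the $\ell\ge1$ blocks that it contains entirely. Consecutive records are $d\ge0$ blocks apart. Call the list of records a *configuration* $\mathcal C$, and put $X(\mathcal C)=\sum X_j(J)$. Then
$$Y=\sum_{\mathcal C}B_{\mathcal C}\,e^{X(\mathcal C)},$$
where $B_{\mathcal C}$ depends only on the market outside the sets $J$. We bound $EB_{\mathcal C}$ factor by factor.

- A stretch contributes at most $(1+C\epsilon)\beta_jK(M)/\ell$.
- The background between two stretches, summed over their facing endpoints, contributes at most $M\sup_{x\ge(d-2)M}G([x,x+M))$. This never exceeds $M/p$.
- The initial background contributes at most $1/p$.
- The final background contributes at most $M/\beta_1$ after a stretch, and at most $1/\beta_1$ if there is none. Indeed, $K'\ge\beta_1K$ is a subprobability, so $\sum_{v<n}G(v)\bar K(n-v)\le1/\beta_1$.

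Place two fictitious walls $N$ blocks outside the cell, and count the distances to them among the $d$'s. By (3.6) and (3.7), there is a constant $d_0$ such that
$$EB_{\mathcal C}\le N^C\prod v_j(\ell)\prod a(d),\qquad v_j(\ell)=\frac{\theta\epsilon^2A_j}{\ell},\qquad a(d)=\begin{cases}d^{-1-\epsilon},&d\ge d_0,\\ C/\epsilon,&d<d_0.\end{cases}\tag{3.8}$$

**Step 3: a sum over bound shapes.** Assign to a record and to a distance the deterministic quantities
$$w=\gamma D_j\ell+\ln d_0,\qquad x=\epsilon^2D_j\ell,\qquad g=\ln\max(d,1).$$
A *shape* is a nonempty configuration up to translation, without walls. It defines a chain. Put
$$\hat v_j(\ell)=\theta^{3+x}\epsilon^2A_je^{-\delta_jx}/\ell,\qquad\hat a(d)=\begin{cases}1/d,&d\ge d_0,\\2a(d),&d<d_0.\end{cases}$$
We claim that for some constant $s$, with $s=0$ in case (i),
$$\Xi:=\sum_{\text{bound shapes, all }d\le3N}e^{-s\epsilon^2V}\prod\hat v\prod\hat a\ \le\ C\epsilon^2\ln(1/\epsilon).\tag{3.9}$$

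Tile $[0,\infty)$ by consecutive intervals of lengths $\epsilon^2\hat a(d)$, $d=0,1,\dots$. Every point $g'$ of the $d$th interval is within $C\epsilon\le\sqrt\epsilon$ of $\epsilon^2g$. Let $f_\epsilon$ put mass $\theta\epsilon^{-2}\hat v_j(\ell)$ at $w'=\epsilon^2w+\sqrt\epsilon$, for each $j$ and $\ell$. A bound shape with $k$ records yields bound chains $(w',g')$ of value at most $\epsilon^2V+2k\sqrt\epsilon$. Since $e^{2s\sqrt\epsilon}\le\theta$ for small $\epsilon$,
$$\Xi\le\epsilon^2\sum_{k\ge1}\int e^{-sV}d\mu_k^{f_\epsilon},$$
where in case (ii) all gaps are at most $t+\sqrt\epsilon$.

The measures $f_\epsilon$ are Riemann sums for $\theta^{4+w}f(dw)$. They satisfy (3.4) uniformly: at arguments below $4\sqrt\epsilon$, use that the whole integral is $O(\ln(1/\epsilon))$. By dominated convergence, their kernels converge in $L^2$ on bounded squares.

In case (ii), choose $t<t_1<t'<\tau$. For $\theta$ close to 1, Lemma 3.3(b) applies with $t_1$ and $t'$. In case (i), $2\int w\,f_\epsilon(dw)$ tends to a limit below 1 and $\|\bar f_\epsilon\|_2$ is bounded, so Lemma 3.3(a) applies. In both cases the term $k=1$ is $O(\ln(1/\epsilon))$. This proves (3.9).

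**Step 4: pruning.** Given a configuration with its walls, delete the records of the leftmost minimal loose interval and recompute the distances. Repeat until nothing is loose, and call the result the *core*. A nonempty core is bound, because its outer gaps are the largest.

By Lemma 3.1(b), undoing the deletions puts a *filling* into each space of the core. A filling is either empty, or consists of a bound shape whose flanking distances exceed $e^V$, together with a filling of each space so created. Let $\Phi(d)$ be the sum of $\prod v\,Ee^{X_j(J)}\prod a$ over the fillings of a space of $d$ blocks. We prove by induction on $d$ that
$$\Phi(d)\le\theta a(d)\qquad(d\le3N).\tag{3.10}$$

Insert a bound shape with $k$ records and flanking distances $d'\le d''$. By Lemma 3.1(a), $d'>d_0$, and all inner lengths and distances are at most $Cd'$. Hence $d\le Ckd''$ and $a(d'')\le Ck^2a(d)$. Moreover,
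$$\sum_{d'>e^V}a(d')\le\frac{2e^{-\epsilon V}}\epsilon,\qquad Ee^{X_j(J)}\le e^{\epsilon w-\delta_jx},\qquad a\,e^{\epsilon g}\le\hat a .$$
The middle bound uses (1.1) and $1-\gamma=\epsilon\gamma$. The induction hypothesis costs a factor $\theta^{k+1}$, and $k^2\le C\theta^k$. In case (ii), inserted shapes have $\epsilon^2V\le t$, so $e^{s\epsilon^2V}\le C$ in both cases. Therefore
$$\Phi(d)/a(d)\le1+C\,\Xi/\epsilon\le1+C\epsilon\ln(1/\epsilon)\le\theta .$$

**Step 5: a fractional moment.** Put $q=\gamma(1-s\epsilon^2)$. Group the terms of $Y$ by core, and use $(\sum u_i)^q\le\sum u_i^q$. For each core, apply Jensen's inequality to the market outside its records. By (3.8) and (3.10),
$$EY^q\le N^C\sum_{\rm cores}\prod v^q\,Ee^{qX_j(J)}\prod(\theta a)^q .$$
We have $a^q\le\hat a\,e^{s\epsilon^2g}$. Also $Ee^{qX_j(J)}=e^{-q(\delta_j+\gamma s)x}$ and $v^{q-1}\le(Cx/\epsilon^4)^{2\epsilon}\le e^{o(1)(1+x)}$. It follows that $\theta v^qEe^{qX_j(J)}\le\hat v\,e^{-s\epsilon^2w}$.

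A shape has at most $N$ positions, so $EY^q\le N^C(1+N\Xi)$. Thus $E\ln(S^2Y)\le C\ln N$. Summing over cells proves (3.5). □

### 3.4. Proof of Theorems 2.1 and 2.2: lower bound

Let $\Theta>1$. Fix $t>\tau$ and $\theta>1$ with $\lambda_f(t)>\theta^3$. Let $k$ be an even integer nearest to $1/\epsilon$, and put
$$R=\lceil\exp(\epsilon^{-3/2})\rceil,\qquad L=\epsilon^{-2}\ln(1/\epsilon),\qquad N=Re^\Gamma .$$
The integer $\Gamma\in[0,t/\epsilon^2+1]$ is chosen in Step 3.

**Step 1: the background.** Use $\phi\ge\min_jy_j$ on segments shorter than $M$ days, and $\phi\ge\boldsymbol\beta^T\boldsymbol y$ on the others. Stretches are again the terms $\beta_jy_j$ with $j\ge2$, and we keep only stocks with $\delta_j<\infty$. Now put $K'(n)=K(n)$ for $n<M$ and $K'(n)=\beta_1K(n)$ otherwise. Define $p$ and $G$ as before. Then (3.6) still holds.

Let $H$ be the total weight of the background sequences, possibly empty, that start at a given time and last at most $RM/4$ days. We use the same letter for sequences that end at a given time. Clearly $pH\le1$.

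The probability $pG$ is the law of the length of a sequence that has, on average, $K'(n)/p$ segments of length $n$. It gives lengths above $RM/4$ mass at most
$$p^{-1}\sum_nK(n)\min\{4n/(RM),1\}\le CR^{-\epsilon}=o(1).$$
The expected log loss from the factors $\min_jy_j$ is at most $Cp^{-1}\sum_{n<M}K(n)\sqrt{n/M}\le C\epsilon$. Jensen's inequality therefore gives
$$E[-\ln(pH)]=o(1).\tag{3.11}$$

**Step 2: favorable configurations.** A configuration $\mathcal C$ now consists of $k$ stretches $J_i$ in stocks $j_i$, located to the day. Their lengths are $M\ell_i$ with $1\le\ell_i\le L$. Their distances are $Md_i$ with $R\le d_i\le eN$. The first stretch starts in $(NM,2NM]$. Put
$$w_i=\gamma X_{j_i}(J_i)-\ln R,\qquad g_i=\ln(d_i/R).$$
Let $\mathcal A_{\mathcal C}$ be the event that all $w_i>0$ and the chain is bound with $\Gamma\le V<\Gamma+1$. On this event,
$$N\le e^{\gamma X(\mathcal C)}\Big/\prod_{i<k}d_i<eN.\tag{3.12}$$

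Attach a factor $H$ to each side of each stretch. Let $\mathcal B_{\mathcal C}$ be the event that these $2k$ factors satisfy $\prod(pH)\ge\theta^{-k/2}$. It is independent of $\mathcal A_{\mathcal C}$. By (3.11) and Markov's inequality, it has probability at least $1/2$. Define
$$\omega(\mathcal C)=\prod_{i=1}^k\frac{\epsilon^2A_{j_i}}{\theta M^2\ell_i},\qquad Y=\sum_{\mathcal C}\omega(\mathcal C)1_{\mathcal A_{\mathcal C}\cap\mathcal B_{\mathcal C}},\qquad\bar y=\sum_{\mathcal C}\omega(\mathcal C)P(\mathcal A_{\mathcal C}).$$
Then $EY\ge\bar y/2$, and $Y$ depends only on a cell of $\lceil6kNM\rceil$ days.

Join successive attached sequences by single segments with term $\beta_1$. Reach the first one by such a segment as well, of length at most $dM$. The joining segments are longer than $RM/4$, so different choices give different terms of the expansion. By (3.6), (3.12) and $L^\epsilon\to1$, the cell then contributes a factor of at least
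$$Y\,(N/d)^{1+\epsilon}.\tag{3.13}$$

**Step 3: first moment.** Define a measure on $(0,\infty)$ by
$$f_\epsilon(\cdot)=\frac1\theta\sum_j\sum_{M\le n\le LM}\frac{A_j}n\,E\big[e^{\gamma X_j};\ \epsilon^2(\gamma X_j-\ln R)\in\cdot\,\big],$$
where $X_j$ is taken over $n$ days. Let $x=\epsilon^2\sigma_j^2nh/2$ range over a compact subset of $(0,\infty)$. The expectation is then a Gaussian measure with mass $e^{-\delta_jx+o(1)}$, mean $x+o(1)$ and variance at most $2\epsilon^2x$. Hence $\liminf f_\epsilon(I)\ge f(I)/\theta$ for compact intervals $I$. Fatou's lemma, applied with the positive top eigenfunction of $T_{f,t}$, gives $\lambda_{f_\epsilon}(t)\ge\theta^2$ for small $\epsilon$.

By (3.12),
$$P(\mathcal A_{\mathcal C})\ge\Big(eN\prod d_i\Big)^{-1}E\big[e^{\gamma X(\mathcal C)};\mathcal A_{\mathcal C}\big].$$
There are at least $NM/2$ starting days. We compare sums over distances with integrals over gaps by setting $Md_i=\lfloor MRe^{g_i}\rfloor$. This rounding keeps a chain bound and raises $V$ by at most $k/R\le1$. Summing over $\Gamma$ and using Lemma 3.2 with $k$ even, we get
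$$\sum_\Gamma\bar y\ \ge\ \frac{\epsilon^2}{2e}\,\mu_k^{f_\epsilon}(V\le t)\ \ge\ \frac{\epsilon^2}{ekt}\,\theta^{2k}.$$
We fix $\Gamma$ with $\bar y\ge\theta^k$.

**Step 4: second moment.** We claim that
$$EY^2\le\bar y\,(\bar y+\epsilon^{-Ck}).\tag{3.14}$$
Drop the events $\mathcal B$. Pairs of configurations with disjoint stretches contribute at most $\bar y^2$.

Now fix $\mathcal C'$, and consider those $\mathcal C$ in which some stretch meets $\mathcal C'$. The remaining stretches of $\mathcal C$ form maximal runs, which are proper subintervals of $[1,k]$. On $\mathcal A_{\mathcal C}$ no run is loose. For each run, $e^{\gamma X(\rm run)}$ is therefore at least the product of its inner and flanking distances, with the largest or the missing one omitted. The runs are independent of each other and of $\mathcal A_{\mathcal C'}$, and $Ee^{\gamma X_{j_i}(J_i)}\le\epsilon^{-C}$. Markov's inequality gives
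$$P(\mathcal A_{\mathcal C}\mid\mathcal A_{\mathcal C'})\le\epsilon^{-Ck}\prod_{\rm retained}d_i^{-1}.$$

There are at most $4^k$ choices of runs and omitted distances, and at most $(mLM)^k$ choices of stocks and lengths. Each stretch meeting $\mathcal C'$ has at most $2kLM$ positions. Each retained distance contributes $\sum1/d_i\le M(\Gamma+2)$. These positions and distances number $k$ in all, and they determine $\mathcal C$. Since $\omega\le M^{-2k}$, the powers of $M$ cancel and (3.14) follows.

**Step 5: rare cells.** Put $y^*=4(\bar y+\epsilon^{-Ck})$. By (3.14), $E[Y;Y>y^*]\le\bar y/4$, so
$$E[Y;\ \bar y/8\le Y\le y^*]\ge\bar y/8 .$$
This range is covered by at most $k^2$ dyadic intervals. Hence there is $y\le y^*$ such that $\pi=P(Y\ge y)$ satisfies $y\pi\ge\bar y/(16k^2)$. Since $k\epsilon\le2$, it follows that
$$\pi\ge\epsilon^{Ck},\qquad y\,\pi^{1+\epsilon}\ge\theta^k\epsilon^C .$$

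Divide time into cells, and keep only the terms that visit exactly the cells with $Y\ge y$. The spacings $\xi$ between these cells are i.i.d. with mean $1/\pi$, and (3.13) applies with $d=14kN\xi$. The last segment before the horizon costs only $O(\ln n)$. The law of large numbers and Jensen's inequality give
$$\Delta\ge\frac{\pi}{14kN}\,\ln\Big[y\Big(\frac\pi{14k}\Big)^{1+\epsilon}\Big]\ge\frac\pi{14kN}.$$
Thus $\epsilon^2\ln\Delta\ge-t-o(1)$. Letting $t\downarrow\tau$ completes the proof. □

### 3.5. Proof of Theorem 2.3

Rescale prices so that $Ex_j[n]=1$. In this proof, let $y_j(I)$ be the gross return of stock $j$ over $I$. Let $\bar y_n$ be the average of the $y_j$ over a segment of $n$ days. Put $L=2\sigma^{-2}\ln m$, fix a small $\eta>0$, and set $L_\pm=(1\pm\eta)L$. Define $z_\pm$ by
$$\sum_{n\le L_\pm}K(n)\,r_\pm(n)\,e^{z_\pm n}=1,$$
where $r_-(n)=1/(1+c)$ and $r_+(n)=E\phi$ for a segment of length $n$. Note that $\bar y_n/(1+c)\le\phi\le\bar y_n$.

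If $c=0$, the equation reads $\sum_{n\le L_\pm}K(n)(e^{z_\pm n}-1)=\sum_{n>L_\pm}K(n)$. Riemann sums give $z_\pm L_\pm\to\nu$.

If $c>0$, then $r_+(1)$ stays bounded away from 1, by (1.3) and the law of large numbers. So $\sum_{n\le L_\pm}K(n)(e^{z_\pm n}-1)$ lies between two positive constants. At $z=a(\ln L)/L_\pm$ with $a>0$, this sum is $L^{a-\epsilon+o(1)}$. Hence $z_\pm L_\pm\sim\epsilon\ln L$.

We first bound the growth rate from below. For independent centered variables and $1\le r\le2$, von Bahr and Esseen (1965) proved $E|\sum\xi_j|^r\le2\sum E|\xi_j|^r$. For $n\le L_-$ this gives
$$E|\bar y_n-1|^{1+\eta}\le Cm^{-\eta}e^{\eta(1+\eta)\sigma^2n/2}\le Cm^{-\eta^3}.$$
Also $\ln\bar y_n$ is at least the average of the $\ln y_j$, whose $L^2$ norm is $O(L)$. Splitting on $\{\bar y_n<1/2\}$ shows that $-m^{-1/C}\le E\ln\bar y_n\le0$ for large $m$. In particular, the CRP has growth rate $o(1/L)$. Apply Jensen's inequality to $Z_n$ under the renewal law $K(n)r_-(n)e^{z_-n}$, $n\le L_-$. It shows that the mixture has growth rate at least $-z_--m^{-1/C}$.

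For the upper bound, take $q=1/(1+\eta/2)$ and call a segment long if $n>L_+$. For a long segment,
$$E\phi^q\le m^{1-q}e^{-q(1-q)\sigma^2n/2}\le e^{-n/C}.$$
By the definition of $z_+$, the sequences of short segments with total length $n$ have expected weight at most $e^{-z_+n}$. Put $z=z_+-L^{-2}$. Group terms by the horizon and the positions of the long segments, and apply Jensen's inequality to the short ones. For large $m$,
$$E\Big(\sum_ne^{zn}Z_n\Big)^q\le\sum_{k\ge0}\Big(\sum_{n\ge0}e^{-qn/L^2}\Big)^{k+1}\Big(\sum_{n>L_+}e^{zn-n/C}\Big)^k<\infty .$$
So the growth rate is at most $-z_++L^{-2}$. Let $m\to\infty$ and then $\eta\to0$. □

## 4. EXAMPLES

*Two stocks.* By monotonicity there is a threshold $\kappa_c$, with $\Delta>0$ for $\kappa_2<\kappa_c$ and $\Delta=0$ for $\kappa_2>\kappa_c$. Theorem 2.2 gives, uniformly in $h$,
$$\kappa_c=\frac1{1+\epsilon}+\frac{2b_1(1+cb_2)}{b_2(1+cb_1)(1+c)^2}\,\epsilon^2+o(\epsilon^2).$$
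Taking equal weights and $c=0$, and letting $h\to0$, shows that the critical slope of the copolymer is
$$1-\epsilon+3\epsilon^2+o(\epsilon^2).$$

*Three stocks.* For the uniform target and $c=0$, we have $\Theta=(1/\delta_2^++1/\delta_3^+)/2$. If $\delta_2=\delta_3=3/4$, the mixture beats the best stock. If either is replaced by $\infty$, it does not. Two inferior stocks can thus succeed together when neither succeeds alone, whatever their correlation. The corresponding criterion for the best CRP, $\min_j\kappa_j<1$, involves one stock at a time.

*Many stocks.* For the weighting of Willems, $\nu\approx0.854$. Without commissions, the mixture therefore lags daily rebalancing by about $0.427\,\sigma^2/\ln m$ per day.

## 5. CONCLUSION

We determined when the universal semiconstant rebalanced portfolio outgrows the best stock, for the weightings that make its regret per rebalancing smallest. The threshold is $1/(1+\epsilon)$ plus an explicit term of order $\epsilon^2$, and an eigenvalue problem gives the excess growth rate throughout this window. We also found the lag behind daily rebalancing in large markets. The results are asymptotic, and they concern the mixture in which each path pays its own commissions. They do not give the two-stock threshold at a fixed value such as $\epsilon=1/2$.
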